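# Positional Knapsack Problem: a near-quadratic approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic Fully Polynomial-Time Approximation Scheme (FPTAS) for the Positional Knapsack Problem (PKP) with integer data that runs in time $\tilde O(n+\min\{1/\varepsilon^2,\ n^{3/2}/\varepsilon\})$. The notation hides polylogarithmic factors in $n$, $1/\varepsilon$ and the input numbers. The previous scheme takes time $\tilde O(n^3/\varepsilon^2)$. We also show that a scheme that is truly subquadratic in $n+1/\varepsilon$ would yield a truly subquadratic algorithm for $(\min,+)$-convolution.

*Keywords:* Approximation Algorithms; Knapsack Problems; FPTAS

## 1. Introduction

An advertisement near the top of a banner earns more than the same advertisement near the bottom. Pedrosa, da Silva and Schouery [13] modeled this effect by the Positional Knapsack Problem (PKP), a variant of the Binary Knapsack Problem (KP).

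An instance has a capacity $L$ and $n$ items with values $v_i$ and sizes $s_i$, all positive integers. A solution is a sequence of distinct items of total size at most $L$. If the items before $i$ have total size $h_i$, then the *gain* of $i$ is $v_i(L-h_i)$. The goal is to maximize the total gain. A given set is best packed in non-increasing order of *efficiency* $e_i=v_i/s_i$ [13, Lemma 1], and we write $f(S)$ for the total gain of a set $S$ in this order.

Pedrosa et al. [13] showed that PKP is NP-hard and gave an FPTAS with running time $O(n^3\log^2(nLV_{max})/\varepsilon^2)$, where $V_{max}$ is the largest value. Their extended paper of November 2026 [6] has the same bound, and we know of no better published one. Evaluating their recurrence forwards would give $\tilde O(n^2/\varepsilon)$. Schemes quadratic in $n$ are also known for related half-product minimization problems [11].

For KP, the line of work started by Ibarra and Kim [9] reached $\tilde O(n+1/\varepsilon^2)$ with Chen et al. [3] and Mao [12]. The exponent recently fell below 2, through faster $(\min,+)$-convolution [1, 4]. These algorithms solve classes of items separately and add the results. This does not carry over to PKP, where the classes interleave in the knapsack and each changes the gains of the others.

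Our main result is the following. In running times, $\tilde O$ hides factors polynomial in $\log(nLV_{max}/\varepsilon)$.

**Theorem 1.** *There is a deterministic algorithm that, given an instance of PKP and $0<\varepsilon<1$, finds a feasible solution with total gain at least $(1-\varepsilon)\mathrm{OPT}$ in time*
$$\tilde O\big(n+\min\{1/\varepsilon^2,\ n^{3/2}/\varepsilon\}\big).$$

The algorithm gathers similar items into cells and runs a dynamic program over the cells. States are trimmed with respect to a logarithmic barrier, which keeps the capacity exact and loses $O(\varepsilon/r^2)$ when $\tilde O(r/\varepsilon)$ states are kept. The main work is to choose the cells, and a resolution $r$ for every decision, so that the resolutions add up to $\tilde O(1/\varepsilon)$ while an optimal solution loses little.

Several ingredients are known. Exchange arguments based on efficiency gaps are used for KP in [3, 10, 12], and bundling items of small value is standard. Identity (1) is the two-dimensional Gantt chart of scheduling theory [8]. We also use the quadratic convergence of polygonal approximation [14], the logarithmic method [2], and the cancellation of peaks against valleys [7]. We prove the forms that we need.

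Section 2 relates PKP to convolution. It does not show that the exponent 2 is optimal, and whether PKP has a truly subquadratic scheme remains open. Sections 3 to 6 prove Theorem 1.

## 2. Hardness of faster schemes

In MaxConv UpperBound, we are given integer sequences $a,b,c$ indexed by $0,\dots,M-1$, with entries of absolute value at most $A$. We must decide whether $a_i+b_j\le c_{i+j}$ whenever $i+j<M$. Cygan et al. [5] showed that a $T(M)$-time algorithm for it gives an $O(T(\sqrt M)M\log M)$-time algorithm for $(\min,+)$-convolution, up to polylogarithmic factors in $A$. They also reduced it to KP. Since PKP does not generalize KP, we need a separate reduction.

**Theorem 2.** *Let $\alpha\ge1$. If PKP has an FPTAS with running time $\tilde O((n+1/\varepsilon)^\alpha)$, then the $(\min,+)$-convolution of integer sequences of length $M$ can be computed in time $M^{1+\alpha/2}$, up to polylogarithmic factors in $M$ and the entries.*

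*Proof.* Adding $2Ai$ to the $i$-th entry of each sequence preserves the answer and makes $c$ non-decreasing. A violation then exists exactly when $a_i+b_j\ge c_k+1$ for some $k\ge i+j$.

For a large constant $D$, let $X=DM$, $Y=D^2XAM$ and $L=15Y$. Create $M$ items of each of three types.

| type | size | value |
|---|---|---|
| 6 | $6Y-a_i$ | $6012X-12i$ |
| 5 | $5Y-b_j$ | $5005X-20j$ |
| 4 | $4Y+c_k+1$ | $4000X+45k$ |

The types $t_1,t_2,\dots$ in a feasible solution sum to at most 15. The quantity $\sum_p t_p(15-\sum_{p'<p}t_{p'})$ does not depend on their order, and it is at most 150 unless the types are $6,5,4$. So all other solutions have $f/Y\le150300X+O(M)$.

A solution with types $6,5,4$ is best packed in that order. It is feasible exactly when $a_i+b_j\ge c_k+1$, and $f/Y$ is within 1 of $151225X+180(k-i-j)$.

Thus $\mathrm{OPT}/Y$ is at least $151225X-1$ if there is a violation, and at most $151225X-179$ otherwise. The FPTAS with $\varepsilon=1/(1000X)$ distinguishes these cases in time $\tilde O(M^\alpha)$. ∎

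## 3. Preliminaries

For a set $S$, write $v(S)$ and $s(S)$ for its total value and size. We may assume that each item fits and that not all items fit together.

Let $U$ be the value of the shortest prefix, in order of efficiency, that does not fit. Every feasible set has value at most $U$, and some feasible set has value at least $U/2$. Divide values by $U$ and sizes by $L$. From now on, the capacity is 1, sizes are multiples of $1/L$, and feasible sets have value at most 1. In particular, efficiencies are at most $L$.

For a set $S$, let $F_S(t)$ be the largest value of a fractional selection from $S$ of size at most $t$. Let $H_S(u)$ be the total size of the items of $S$ with efficiency at least $u$. Define
$$\psi(h)=h-h^2/2,\qquad q(S)=\tfrac12\sum_{i\in S}v_is_i .$$
Since $v_i(1-h_i)=e_i(\psi(h_i+s_i)-\psi(h_i))+v_is_i/2$, every feasible $S$ satisfies
$$f(S)-q(S)=\int_0^1F_S(t)\,dt=\int_0^\infty\psi(H_S(u))\,du. \tag{1}$$
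As $F_S$ is concave, $f(S)\ge v(S)/2$. Hence $\mathrm{OPT}\ge1/4$, and an additive error of $\varepsilon/4$ suffices.

Let $\eta$ be a small power of two and let $\lambda=\log_2(nL/\eta)$. In error bounds and counts, $\tilde O$ hides a fixed power of $\lambda$. Our total error will be $\tilde O(\eta)$, so we can choose $\eta$ with $1/\eta=\tilde O(1/\varepsilon)$ such that this error is at most $\varepsilon/4$.

**Lemma 1.** *At an additive loss of $O(\eta)$, we may assume that every value is at least $\eta$.*

*Proof.* Sort the items of value below $\eta$ by non-increasing efficiency. Cut them into consecutive bundles of value in $[\eta,2\eta)$, and discard a remainder of value below $\eta$. Each bundle that fits becomes one item. Unpacking a bundle of value $v$ and size $s$ loses at most $vs$, so unpacking a solution loses at most $2\eta$.

Conversely, let $T$ be the set of items of value below $\eta$ in a solution $S$. Replace $T$ by the longest prefix $T'$ of bundles with size at most $s(T)$. For each $t$, the longest prefix of size at most $\min\{t,s(T)\}$ has value at least $F_T(t)-2\eta$. Thus $F_{T'}\ge F_T-2\eta$, and $F_S$ decreases by at most $2\eta$ everywhere. Since $q(T)\le\eta/2$, the claim follows from (1). ∎

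Fix an optimal solution $S^*$ of the resulting instance. For powers of two $\sigma$ and $E$, the *group* $(\sigma,E)$ consists of the items with $s_i\in[\sigma,2\sigma)$ and $e_i\in[E,2E)$, listed by non-increasing efficiency. A nonempty group has $\eta/4<\sigma E\le1$, so there are $O(\lambda^2)$ such groups. For each, define the powers of two
$$K=\min\{1/\sigma,\ 1/(\sigma E)\}\ge1,\qquad W=4\sigma E/\eta\ge2 .$$
Then $KW\le4/\eta$, and a feasible set contains at most $K$ items of the group. Any $K$ items of the group have total size at most 2 and total value at most 4.

## 4. Structure of an optimal solution

### 4.1. Misplaced items

Suppose that $S^*$ contains $j$ items of a group. Let $\theta$ be the efficiency of the $j$-th item of the group, or of the first if $j=0$. An item of the group is *misplaced* if it is among the first $j$ and outside $S^*$, or if it comes later and belongs to $S^*$.

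**Lemma 2.** *For every $\delta>0$, at most $34/\delta$ misplaced items satisfy $|e_i-\theta|\ge\delta E$.*

*Proof.* The two kinds of misplaced items are equally numerous. Suppose that $a\ge1$ items of one kind are at distance at least $\delta E$ from $\theta$, so that $\delta<1$. Then, for some $e<2E$, the group has $a$ items in $S^*$ of efficiency at most $e$, and $a$ items outside $S^*$ of efficiency at least $e+\delta E$. It suffices to prove $a\delta\le17$, and we may assume $a\ge2$.

Let $A$ consist of $\lfloor a/2\rfloor$ of the latter items. Let $A'$ be a minimal set of the former with $s(A')\ge s(A)$. Then $s(A')-s(A)<2\sigma$, and replacing $A'$ by $A$ is feasible.

Let $H_0$ be the total size of the items of $S^*$ with efficiency above $e$, and put $\tau=1-H_0-s(A)/2$. Since $H_0+s(A')\le1$, we have $\tau\ge s(A')/2>0$. The replacement affects $q$ and the last integral in (1) as follows.

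- For $u>e+\delta E$, the integrand does not decrease.
- For $e<u\le e+\delta E$, it increases by at least $s(A)\tau$.
- For $u\le e$, the argument of $\psi$ decreases by at most $2\sigma$ and ends at least $H_0+s(A)$. So the integrand decreases by at most $2\sigma\tau$.
- The term $q$ decreases by at most $e\sigma s(A')\le2e\sigma\tau$.

Optimality gives $\delta E\,s(A)\le4e\sigma<8E\sigma$. Therefore $\delta\lfloor a/2\rfloor\le8$, and $a\delta\le17$. ∎

### 4.2. Blocks and cells

We will form disjoint *blocks*, each contained in one group and called either a *head block* or a *tail block*. Cutting $[\sigma,2\sigma)$ into $W$ equal intervals divides a block, by size, into at most $W$ nonempty *cells*. In a sum over cells $C$, the letter $B$ denotes the block containing $C$.

A solution is described in each block in one of two *modes*. In the *empty* mode, its *exceptions* are the packed items of the block. In the *full* mode, they are the unpacked items. Only head blocks may use the full mode.

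**Lemma 3.** *In time $\tilde O(n)$, one can compute blocks $B$, integers $m_B\ge1$ and numbers $\pi_B=\tilde O(\eta/m_B)$ with the following properties.*

*(a) The efficiencies in $B$ lie in an interval of length $\pi_B/(2\sigma)$.*

*(b) The head blocks of a group have disjoint intervals, contain at most $K$ items in total, and satisfy $|B|\le m_B$.*

*(c) The blocks cover $S^*$. For some choice of modes, the numbers $k_C^*$ of exceptions of $S^*$ in the cells satisfy $k^*_C\le m_B$ and $\sum_C k_C^*/m_B=\tilde O(1)$.*

*(d) With $K$ referring to the group of $B$,*
$$\sum_C\ \sum_{k=1}^{\min\{|C|,m_B\}}\sqrt{m_B/k}\ +\sum_{B\text{ head}}\sqrt K=\tilde O(1/\eta).$$

The rest of this section proves Lemma 3. It suffices to treat one group. Its first $K$ items, or all of them if there are fewer, form the *head*, and the others form the *tail*. We will use that the inner sum in (d) is at most
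$$2\sqrt{m_B\min\{|C|,m_B\}}. \tag{2}$$

### 4.3. The head

Bisect $[E,2E)$ recursively. Stop at an interval of length $\delta E$ when it contains the efficiencies of at most $1/(W^2\delta)$ head items. The depth is $O(\lambda)$. Each nonempty final interval gives a head block, with
$$m_B=1/(W\delta),\qquad \pi_B=2\sigma E\delta=\eta/(2m_B).$$
Since $|B|\le m_B/W$, properties (a) and (b) hold.

For (c), use the full mode when the interval lies above $\theta$, and the empty mode otherwise. Fix $\delta$ and let $m=1/(W\delta)$. In blocks at distance at least $W\delta E$ from $\theta$, all exceptions are misplaced, so there are at most $34m$ of them by Lemma 2. At most $2W+2$ blocks with this $\delta$ are closer, and together they contain at most $3m$ items. Each depth thus contributes at most 37 to the sum in (c).

For (d), the initial interval is not a block, because $W\ge2$. The parent interval of a block contains more than $1/(2W^2\delta)$ head items, so at most $4KW^2\delta$ blocks have a given $\delta$. By (2) and the Cauchy–Schwarz inequality, each contributes at most $2\sqrt{mW|B|}\le2m$ to the first sum. This gives $8KW$ per depth.

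The number of blocks with a given $\delta$ is also at most $\min\{1/\delta,4KW^2\delta\}\le2W\sqrt K$. So the second sum is at most $2KW$ per depth.

### 4.4. The tail

Let $e_0\le\theta$ be the efficiency of the $K$-th item, and let $\Lambda=\Theta(\lambda^2)$ be a sufficiently large integer. For $m=K,K/2,\dots,1$, we maintain a set $Q_m$ of tail items with
$$|S^*\cap Q_m|\le m. \tag{3}$$
Initially, $Q_K$ is the whole tail.

Let $R_m$ consist of the items of $Q_m$ with efficiency above $e_0-\Lambda E/m$. Give each $p\in R_m$ the coordinates
$$x_p=\frac{W(s_p-\sigma)}{\sigma}\in[0,W),\qquad y_p=W-\frac{mW(e_0-e_p)}{\Lambda E}\in(0,W].$$
We say that $p$ is *buried at scale* $\ell\in\{1,2,4,\dots,W\}$ if each of the regions
$$[x_p-\ell,x_p]\times[y_p+\ell,\infty)\qquad\text{and}\qquad[x_p,x_p+\ell]\times[y_p+\ell,\infty)$$
contains at least $2m$ items of $R_m$. Orthogonal range counting finds all buried items in time $\tilde O(n)$.

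**Lemma 4.** *If (3) holds, then $O((m/\Lambda)\log(4L))$ items of $S^*$ are buried at any given scale.*

*Proof.* Number these items $1,\dots,b$ in packing order, and put $w_i=e_i(1-h_i)$. The $w_i$ are positive and non-increasing, and $w_1/w_b\le2L$. Let $a=\ell\sigma/W$ and $\gamma=\ell\Lambda/(2mW)$.

Fix $j$, and replace the items $j,\dots,b$ one at a time, each in its place in the sequence. If the size saved so far is at least $a$, take the replacement from the right region. Otherwise take it from the left region. An unused replacement exists, because at most $m$ candidates are in $S^*$ and fewer than $m$ have been taken.

The size $d_i$ saved after replacing $i$ stays in $[0,2a)$. So the new sequence is feasible and no position increases. The replacement of $i$ has size at least $\sigma$ and efficiency at least $(1+\gamma)e_i$. With $d_{j-1}=0$, the total gain therefore increases by at least
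$$\gamma\sigma\sum_{i\ge j}w_i-\sum_{i\ge j}w_i(d_i-d_{i-1})\ \ge\ \gamma\sigma\sum_{i\ge j}w_i-2aw_j ,$$
by summation by parts. Optimality gives $\sum_{i\ge j}w_i\le Zw_j$ for every $j$, where $Z=2a/(\gamma\sigma)=4m/\Lambda$.

If $Z<1$, this forces $b=0$. Otherwise $w_i$ at least halves every $\lceil2Z\rceil$ indices, and so $b\le3Z\log_2(4L)$. ∎

Call an item of $R_m$ *exposed* if it is buried at no scale. Let $Q_{m/2}$ be $Q_m$ without the exposed items.

Every tail item of $S^*$ is misplaced, so Lemma 2 gives $|S^*\cap(Q_m\setminus R_m)|\le34m/\Lambda$. Together with Lemma 4 over the $O(\lambda)$ scales, this proves (3) for $m/2$. In particular, $Q_{1/2}$ is disjoint from $S^*$, and we discard it.

The exposed items of level $m$ in each nonempty row $y\in(J,J+1]$, for integer $J$, form a tail block. We set $m_B=m$ and $\pi_B=\Lambda\eta/(2m)$. Property (a) holds by construction, and (c) follows from (3).

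It remains to prove (d). For a power of two $d\le W$, tile $[0,W)\times(0,W]$ by boxes of side $d$. A box is *heavy* if it contains at least $4m$ exposed items of level $m$.

**Lemma 5.** *There are $O((W/d)\log(2W))$ heavy boxes of side $d$.*

*Proof.* Let $N=W/d$. Represent each heavy box by an exposed item with median $x$-coordinate. At least $2m$ items of the box lie weakly on each side of it. Sort the boxes by the $x$-coordinates of their representatives, and let $I_i,J_i\in\{0,\dots,N-1\}$ be the column and row of the $i$-th box.

For $i<j<k$, let $\ell\le W$ be the least power of two that is at least $(I_k-I_i+1)d$. Boxes $i$ and $k$ do not bury the representative of box $j$ at this scale. Hence $(\min\{J_i,J_k\}-J_j-1)d<\ell$, which gives
$$\min\{J_i,J_k\}-J_j\le2(I_k-I_i)+2 .$$
Keep only the boxes whose rows lie in one residue class modulo 3. It suffices to count these. The left side is now a multiple of 3, so
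$$\min\{J_i,J_k\}-J_j\le4(I_k-I_i). \tag{4}$$

Consecutive boxes differ in column or row. Their number is thus at most $N$ plus the variation $\sum_i|J_{i+1}-J_i|$. Add a term $-1$ at both ends of the sequence of rows. Then delete terms, without changing the variation, until the sequence alternates strictly between peaks and valleys.

Suppose there are $t\ge1$ interior valleys. Some two consecutive peaks are at most $N/t$ columns apart. By (4), the valley between them is at most $4N/t$ below the lower peak. Deleting this valley and the lower peak leaves an alternating sequence and reduces the variation by at most $8N/t$.

Initially $t\le N^2$, and when $t=0$ the variation is at most $2N$. The original variation is therefore at most $2N+8N\sum_{t\le N^2}1/t=O(N\log(2N))$. ∎

Starting from the whole square, split every heavy box of side greater than 1 into four. By Lemma 5, there are $\tilde O(W/d)$ final boxes of side $d$.

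The cells of level $m$ are the nonempty unit boxes. A final box either is a unit box, or has fewer than $4m$ exposed items in at most $d^2$ cells. In both cases its cells satisfy $\sum_C\sqrt{\min\{|C|,m\}}\le2d\sqrt m$. By (2), level $m$ contributes $\tilde O(Wm)$ to (d). As $Wm\le KW\le4/\eta$, this completes the proof of Lemma 3. ∎

## 5. Pseudo-polynomial time algorithm for a relaxation

For a block $B$, let $\bar e_B=v(B)/s(B)$, and order the blocks by non-increasing $\bar e_B$. For a cell $C$, let $c_C$ be its smallest value. Let $a_C(k)$ and $b_C(k)$ be the total sizes of its $k$ smallest and $k$ largest items.

A *plan* chooses an allowed mode for each block. For each cell, it chooses an integer $0\le k_C\le\min\{|C|,m_B\}$ and a multiple $z_C$ of $1/L$ in $[a_C(k_C),b_C(k_C)]$. The *load* $x_C$ of the cell is $z_C$ in the empty mode and $s(C)-z_C$ in the full mode. The plan is *feasible* if the loads sum to at most 1.

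Let $\hat H(u)$ be the total load of the blocks with $\bar e_B\ge u$. The *score* of the plan is
$$\int_0^\infty\psi(\hat H(u))\,du+\frac12\sum_Cc_Cx_C-\Pi,\qquad\text{where }\Pi=\sum_C\pi_Bk_C .$$
A plan *describes* a set $S$ covered by the blocks if $k_C$ and $z_C$ are the number and total size of the exceptions of $S$ in $C$. By Lemma 3(c), some plan $P^*$ with $\Pi=\tilde O(\eta)$ describes $S^*$.

**Lemma 6.** *The score of $P^*$ is at least $f(S^*)-\tilde O(\eta)$. Any feasible plan can be turned, in time $\tilde O(n)$, into a feasible set whose gain is at least the score minus $\tilde O(\eta)$.*

*Proof.* First suppose that a feasible plan describes a set $S$. We claim that
$$|f(S)-(\text{score}+\Pi)|\le\Pi+\tilde O(\eta). \tag{5}$$
Values within a cell differ by at most $\pi_B+2E\sigma/W=\tilde O(\eta)$. Hence $q(S)$ is within $\tilde O(\eta)$ of $\frac12\sum_Cc_Cx_C$.

Define $\hat F_S$ as $F_S$ with each $e_i$ replaced by $\bar e_B$. By (1), the integral in the score equals $\int_0^1\hat F_S$. Each of $F_S(t)$ and $\hat F_S(t)$ is attained by a greedy selection, which takes an amount $\xi_i\in[0,s_i]$ of each item. So it suffices to bound $|\sum_i(e_i-\bar e_B)\xi_i|$ by $\Pi+\tilde O(\eta)$ for both selections.

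By Lemma 3(a), each term has absolute value at most $\pi_B$. A block in the empty mode thus contributes at most its share of $\Pi$. The same holds for a block in the full mode if all or none of $S\cap B$ is selected, because $\sum_{i\in B}(e_i-\bar e_B)s_i=0$. By Lemma 3(b), each group has at most one other block, and it contributes at most $\pi_B|B|=\tilde O(\eta)$. This proves (5), and with it the first statement.

Now take any feasible plan. Slide a window of $k_C$ items through the cell $C$ in order of size. Each shift changes its total size by at most $\sigma/W\le\eta/(2\bar e_B)$. So there are two actual choices of $k_C$ exceptions whose loads satisfy $x^-\le x_C\le x^+$ and $x^+-x^-\le\sigma/W$.

Process the cells in block order. Choose $x^+$ if the cumulative load then stays at most that of the plan, and choose $x^-$ otherwise. The resulting set is feasible, and $\Pi$ is unchanged.

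Choosing $x^+$ does not increase the cumulative deficit, and after choosing $x^-$ the deficit is below $x^+-x^-$. Hence $\hat H(u)$ decreases by at most $\min\{1,\eta/(2u)\}$. As $\hat H(u)=0$ for $u>L$, the integral decreases by $\tilde O(\eta)$.

A cell whose load changes has $x_C\ge\sigma$, so $c_Cx_C$ changes by at most $4\sigma E\cdot\sigma/W=\eta\sigma\le\eta x_C$. The score thus decreases by $\tilde O(\eta)$ in total, and (5) finishes the proof. ∎

We search for plans by dynamic programming over *states* $(g,h)$, starting from $(0,0)$. In block $B$, the *move* with parameters $(z,c)$ is
$$(g,h)\mapsto\big(g+\bar e_B(\psi(h+z)-\psi(h))+c,\ h+z\big). \tag{6}$$
The blocks are handled in order. Below, the sign is $+$ in the empty mode and $-$ in the full mode.

- A cell with $k_C=0$ makes no move.
- A cell with $k_C=k\ge1$ makes a *compulsory* move, with $z=\pm a_C(k)$ and $c=c_Cz/2-k\pi_B$.
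- It may then make *optional* moves. Split $b_C(k)-a_C(k)$ into $O(\lambda)$ pieces $1/L,2/L,4/L,\dots$ and a remainder, so that their subset sums are exactly the multiples of $1/L$ up to this difference. Each piece $p$ gives a move with $z=\pm p$ and $c=c_Cz/2$.
- After all its cells, a block in the full mode makes a *closing* move, with $z=s(B)$ and $c=\frac12\sum_{C\subseteq B}c_Cs(C)$.

The terms with $\psi$ telescope within each block. Hence sequences of moves correspond to plans, and the final state consists of the score and the total load. Along a feasible plan, $h\in[-2,1]$. Keeping the best $g$ for each $h$ therefore finds a best feasible plan in time $\tilde O(nL)$.

Fix a sequence of moves for $P^*$ and call it the *reference run*. At any point of it, let $(g^*,h^*)$ be the state, and let $\mu$ be the sum of $\bar e_Bz$ over the moves not yet made. Then
$$0\le\mu\le6,\qquad -2\le h^*\le1,\qquad |g^*|\le20. \tag{7}$$
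Indeed, $\sum_B\bar e_B\,s(S^*\cap B)\le2v(S^*)\le2$. A block in progress in the full mode contributes between 0 and $v(B)\le4$ to $\mu$, because its closing move comes last. The bound on $g^*$ follows from these estimates, $|\psi'|\le3$ on $[-2,1]$, $c_C\le1$ and $\Pi\le1$.

## 6. FPTAS

From now on, after every move we round $g$ down to a multiple of $\eta/n$ and replace it by $\min\{g,40\}$. We discard the state if $g<-40$ or $h\notin[-2,1]$. The coordinate $h$ is never rounded.

### 6.1. Trimming

For $b\in\mathbb R$ and $\mu\in[0,6]$, define the *test function*
$$T_{b,\mu}(g,h)=g-\mu h+\eta\ln(b-h),$$
with value $-\infty$ when $h\ge b$. These functions appear only in the analysis.

**Lemma 7.** *Given a list $\mathcal P$ of states and an integer $r\ge1$, one can find in time $\tilde O(|\mathcal P|)$ a sublist of $\tilde O(r/\eta)$ states on which the maximum of every test function is at least its maximum on $\mathcal P$ minus $2\eta/r^2$.*

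*Proof.* Test functions increase in $g$ and decrease in $h$. So we remove dominated states, and assume that $g$ and $h$ both increase strictly along the list. Put $u=g+6h$, and split the list into $O(1/\eta)$ parts, each with $u$ in an interval $[u_0,u_0+\eta/4]$.

In one part, let $X=-u+(u-u_0)^2/\eta$, and compute the lower convex hull of the points $(h,X)$. Since $dX/du\in[-1,-1/2]$, the hull is decreasing, drops by at most $\eta/4$, and has absolute slopes in $[3,L]$.

Keep its first vertex. From a kept vertex, jump to the farthest vertex such that the drop is at most $\eta/r$ and the absolute slopes in between differ by a factor of at most $1+1/r$. If there is none, jump to the next vertex. Keep the vertex reached, and repeat.

Two consecutive jumps either drop by more than $\eta/r$ or change the slope by a factor above $1+1/r$. So $O(r\log(2L))$ vertices are kept. A chord that skips vertices lies above the hull by at most its width times the difference of the extreme slopes. This is at most its drop divided by $r$, hence at most $\eta/r^2$.

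Fix a state $(g,h)$ of the part. By interpolating on the chord over $h$, we get a random kept state whose differences from $(g,h)$ satisfy
$$\mathbb E\,\Delta h=0,\qquad \mathbb E\,\Delta X\le\eta/r^2 .$$
We have $\Delta X=-\beta\,\Delta u+(\Delta u)^2/\eta$, where $\beta=1-2(u-u_0)/\eta\in[1/2,1]$. Therefore
$$\mathbb E\,\Delta u\ge\mathbb E[(\Delta u)^2]/\eta-2\eta/r^2 .$$
Let $Z=\Delta g-\mu\Delta h$. Then $\mathbb EZ=\mathbb E\,\Delta u$. Also $|Z|\le|\Delta u|\le\eta/4$, because $\Delta g$ and $\Delta h$ have the same sign. Using $\exp(-x)\le1-x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\exp(-Z/\eta)\le1+2/r^2 .$$
If $h<b$, the ratio $(b-h-\Delta h)/(b-h)$ has expectation 1. So some outcome satisfies
$$\frac{b-h-\Delta h}{b-h}\ge\frac{\exp(-Z/\eta)}{1+2/r^2}>0 .$$
Taking logarithms shows that this kept state loses at most $2\eta/r^2$ in $T_{b,\mu}$. ∎

We call $r$ the *resolution*. Different moves need different resolutions, and skipping a cell must cause no loss. For this we store states in a *pool*.

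**Lemma 8.** *A pool supports $(n/\eta)^{O(1)}\lambda^{O(1)}$ insertions in amortized time $\tilde O(1)$ each. A query at a power of two $1\le r\le1/\eta$ returns $\tilde O(r/\eta)$ inserted states in time $\tilde O(r/\eta)$. For every test function, their maximum is at least the maximum over all inserted states minus $\tilde O(\eta/r^2)$.*

*Proof.* For each $r$, keep a buffer of capacity $r/\eta$ and at most one list of each rank $0,1,2,\dots$. Insert each state into all buffers. A full buffer is trimmed at resolution $r$ into a list of rank 0 and emptied. Two lists of equal rank are merged and trimmed into a list of the next rank.

There are $O(\lambda)$ ranks, and on average at most two trims per full buffer. A query returns the buffer and the lists for $r$. The loss is at most $2\eta/r^2$ per rank. ∎

### 6.2. The algorithm

To *process* a cell $C$ on a pool, in a given mode, do the following for each $k=1,\dots,\min\{|C|,m_B\}$.

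1. Let $r$ be the least power of two that is at least $\sqrt{m_B/k}$, and query the pool at resolution $r$.
2. Apply the compulsory move to the returned list.
3. For each optional move, form the union of the list and its image, and trim it at resolution $r$.

Only after all $k$ are done, insert the resulting lists into the pool.

The algorithm keeps a *main pool*, which initially contains $(0,0)$. For each block $B$ in order, it does the following.

1. If $B$ is a head block, let $r$ be the least power of two that is at least $\sqrt K$. Query the main pool at resolution $r$ and insert the result into a new pool. Process the cells of $B$ on the new pool in the full mode. Query it at resolution $r$, apply the closing move, and set the result aside.
2. Process the cells of $B$ on the main pool in the empty mode.
3. Insert the states set aside into the main pool.

Finally, take the state of largest $g$ ever inserted into the main pool. Recover its plan through predecessor pointers, and apply Lemma 6. Since $m_B$ and $K$ are at most $KW\le4/\eta$, all resolutions are in the range of Lemma 8.

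*Proof of Theorem 1.* The change of $g$ in (6) does not depend on $g$, and rounding only lowers $g$. So every state in the main pool comes from a feasible plan with score at least $g$. We show that one of these states is nearly as good as $P^*$.

At a point of the reference run, say that a state $(g,h)$ *follows with loss* $D\ge0$ if $h\le h^*$ and
$$g-g^*+\mu(h^*-h)+\eta\ln\big(1+L(h^*-h)\big)\ge-D. \tag{8}$$
Since $h$ and $h^*$ are multiples of $1/L$, this is equivalent to $T_{b,\mu}(g,h)\ge T_{b,\mu}(g^*,h^*)-D$ for $b=h^*+1/L$. The initial state follows with loss 0. We trace the choices of $P^*$ through the algorithm.

- Making the same move in both states preserves $h^*-h$. It increases $g-g^*$ by $\bar e_Bz(h^*-h)$ and decreases $\mu$ by $\bar e_Bz$. So the left side of (8) is unchanged.
- After a query or a trim at resolution $r$, some remaining state follows with an additional loss of $\tilde O(\eta/r^2)$.
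- A cell with $k_C^*=0$ causes no loss, since Lemma 8 compares with all states ever inserted.
- Rounding loses $\tilde O(\eta)$ over the $O(n\lambda)$ moves of the run. A state capped at $g=40$ satisfies (8), by (7).

By Lemma 3(b) and (c), the total loss is at most
$$\tilde O(\eta)\Big(1+\sum_C\frac{k_C^*}{m_B}+\sum_{B\text{ head}}\frac1K\Big)=\tilde O(\eta).$$
By the choice of $\eta$, both this loss and $\eta\ln(1+3L)$ are at most 1. Then (7) and (8) give $g\ge-40$. Also $h\le h^*\le1$, and $h\ge-2$ because a block starts with $h\ge0$ and removes size at most 2. So the following state is never discarded.

At the end of the run $\mu=0$. By (8), a state with $g\ge\text{score}(P^*)-\tilde O(\eta)$ was inserted into the main pool. Lemmas 6 and 1 then give a feasible solution of the original instance with gain at least $\mathrm{OPT}-\tilde O(\eta)\ge(1-\varepsilon)\mathrm{OPT}$.

Handling a pair $(C,k)$, or opening and closing a head block, takes time $\tilde O(r/\eta)$ at its resolution $r$. By Lemma 3(d), these resolutions sum to $\tilde O(1/\eta)$. All computed numbers are rationals with $\tilde O(1)$ bits. The running time is therefore $\tilde O(n+1/\eta^2)=\tilde O(n+1/\varepsilon^2)$.

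When $n^{3/2}<1/\varepsilon$, we do not use blocks. Take the items in order of efficiency, and give item $i$ one optional move (6), with efficiency $e_i$, $z=s_i$ and $c=v_is_i/2$. This move adds exactly the gain of $i$. Trim at resolution $\lceil\sqrt n\rceil$ after each item. The run that packs $S^*$ satisfies (7), and the $n$ trims lose at most $2\eta$ in total, so the same argument applies. The running time is $\tilde O(n^{3/2}/\varepsilon)$. ∎

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.

[3] L. Chen, J. Lian, Y. Mao, and G. Zhang. A nearly quadratic-time FPTAS for Knapsack. In *STOC*, 2024. arXiv:2308.07821.

[4] L. Chen, J. Lian, Y. Mao, and G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026.

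[5] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15(1), 2019. arXiv:1702.07669.

[6] M. R. C. da Silva, L. L. C. Pedrosa, and R. C. S. Schouery. The Location-Dependent Knapsack Problem. arXiv:2611.35220, 2026.

[7] H. Edelsbrunner, D. Letscher, and A. Zomorodian. Topological persistence and simplification. *Discrete & Computational Geometry*, 28:511–533, 2002.

[8] M. X. Goemans and D. P. Williamson. Two-dimensional Gantt charts and a scheduling algorithm of Lawler. *SIAM Journal on Discrete Mathematics*, 13(3):281–294, 2000.

[9] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

[10] C. Jin. An improved FPTAS for 0-1 Knapsack. In *ICALP*, 2019. arXiv:1904.09562.

[11] H. Kellerer and V. Strusevich. Fast approximation schemes for Boolean programming and scheduling problems related to positive convex Half-Product. *European Journal of Operational Research*, 228(1):24–32, 2013.

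[12] X. Mao. (1−ε)-approximation of Knapsack in nearly quadratic time. In *STOC*, 2024.

[13] L. L. C. Pedrosa, M. R. C. da Silva, and R. C. S. Schouery. Positional Knapsack Problem: NP-hardness and approximation scheme (Brief Announcement). *Procedia Computer Science*, 223:400–402, 2023.

[14] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.
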